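# Exact Bartels–Golub Updates Need Exponentially Many Bits: Sharp Bounds via Path Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact linear programming is commonly carried out either in rational arithmetic or by certifying a floating-point computation. Since Gaussian elimination produces fractions of polynomial length, one might expect the same of a rational LU update. In this paper, we show that this fails for the Bartels–Golub update, even when every fraction is reduced, and we determine the exact rate of growth. After $k$ pivots from the slack basis with $\ell$-bit columns, the factors have entries of $O(\ell\,2^{4k/5})$ bits. The exponent $4/5$ is attained by Bland's rule along nondegenerate paths of triangular bases, which a floating-point implementation follows with polynomial precision. The same sharp bound holds for Gaussian elimination with pairwise pivoting. For that algorithm, we also show that on almost all inputs with sufficiently long entries, the bit length is governed by the number of paths in a graph defined by the row interchanges.

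## 1 Introduction

Linear programming (LP) solvers used in verification must return exact answers. They can run the simplex method in rational arithmetic, or run it in floating-point arithmetic of increasing precision and certify the final basis [1]. Casablanca, Sidaway, Soudjani and Zuliani [4] analyze the second approach for the Bartels–Golub update [3]. Their reference computation is the same algorithm, without refactorization, executed exactly. They note that rational operations do not have constant cost, but they do not bound that cost.

We ask how long the fractions in this reference computation can be. Basic solutions, reduced costs and fresh LU factors are quotients of minors of the input, so they have polynomial length. The updated factors, however, depend on the history of row interchanges, and we show that this makes them exponentially long.

**Related Work.** The polynomial bound for Gaussian elimination is due to Edmonds [6]; see also Bareiss [2]. Fang and Havas [9] obtained exponentially long entries in a different setting, where elimination uses unimodular integer operations. The closest work is by Escobedo and Moreno-Centeno [8], summarized in [7, §2.3]. They showed that updates of Bartels–Golub type destroy the exact divisions of an integer-preserving factorization and cause operand growth, and they designed an update that retains Edmonds' bound. Their setting avoids greatest common divisors, so it does not decide whether reducing the fractions would remove the growth.

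Powell [14] studied error growth in the Bartels–Golub update, and Sorensen [15] analyzed pairwise pivoting [12, 16]. These analyses concern magnitudes, which account for only polynomially many bits here. We know of no earlier superpolynomial lower bound on the reduced fractions of either algorithm. Our strategy of tracking common factors to obtain degrees, and then relating degrees to bit lengths, is borrowed from the study of discrete integrable systems (see [13]).

**Contributions.** First, we prove the upper bound $O(\ell\,2^{4k/5})$ for every pivot sequence from the slack basis and every rule for interchanging rows. Next, for pivot sequences that perform pairwise pivoting, we identify all algebraic cancellation and obtain an exact degree formula. The formula also gives the bit length on random data, up to a polynomial factor. Finally, we construct LPs attaining the exponent $4/5$. They separate the exact and floating-point versions of the algorithm in [4] exponentially. An explicit sparse family with entries of modulus at most $4$ shows exponential growth at a smaller rate.

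## 2 Preliminaries

**Notation.** Logarithms have base $2$, and intervals consist of integers. The *length* of a reduced fraction is $\operatorname{len}(p/q)=\log\max(|p|,|q|)$. The product of a row $z$ and a column $a$ is $za$, and $a^\perp$ is the space of rows with $za=0$. A square matrix is *regular* if its leading principal minors are nonzero. Norms are Euclidean, and $\theta=4^{1/5}$.

### 2.1 Wedge Products and Rational Points

A nonzero wedge $\omega=v_1\wedge\dots\wedge v_r$ of rows *represents* their span $Y$. Its contraction with a column $a$ is
$$\iota_a\omega=\sum_i(-1)^{i-1}(v_ia)\,v_1\wedge\dots\wedge\widehat{v_i}\wedge\dots\wedge v_r .$$
Over any field, if $Y\not\subseteq a^\perp$, then $\iota_a\omega$ is a nonzero wedge representing $Y\cap a^\perp$. Wedges of real rows satisfy $\|\iota_a\omega\|\le\|a\|\|\omega\|$ and $\|\omega\wedge\omega'\|\le\|\omega\|\|\omega'\|$.

We also use the following result.

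**Theorem 1 (Castryck, Cluckers, Dittmann and Nguyen [5]).** *There is an absolute constant $c$ such that, for all $H\ge1$, an irreducible projective plane curve of degree $d$ over $\mathbb Q$ has at most $c\,d^4H^{2/d}$ points with integer homogeneous coordinates of modulus at most $H$.*

### 2.2 Bartels–Golub Basis Updates

The method maintains $WB=U$, where $B$ is the $m\times m$ basis matrix and $U$ is upper triangular. The matrix $W$, which is $(LG)^{-1}$ in [4], is stored as a product of elementary factors. We start from the slack basis, with $B=W=U=I$. Pivot $t$ deletes a column, appends a column $a_t$, and restores triangular form by eliminations between adjacent rows. A column that re-enters is treated as new.

We say that the $i$-th basic column *holds* the $i$-th row of $W$. In an update, the row of the leaving column becomes the *carried row* and visits the later basic columns in order. Suppose that the carried row $z$ visits a column $a$ holding $w$. Then $wa\ne0$, since it is a diagonal entry of $U$, and there are two possible steps.

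- **Pass:** $a$ keeps $w$, and $z-\frac{za}{wa}w$ is carried on.
- **Capture** (only if $za\neq0$): $a$ takes $z$, and $w-\frac{wa}{za}z$ is carried on.

The last carried row is given to $a_t$. The two steps are the two choices of pivot row in the Hessenberg matrix. Bartels and Golub use partial pivoting, which captures when $|za|>|wa|$. The Forrest–Tomlin update [10] never captures.

A *run* is a sequence of pivots with any admissible choice of steps. Its *numbers* are the multipliers and the entries of $W$ and $WB$ at all intermediate stages.

## 3 Length Analysis of the Bartels–Golub Basis Updates

We regroup a run of $k$ pivots by entering column. Fix $j\le k$, and consider the pivots $t\ge j$ whose leaving column is older than $a_j$. At each of them, record the carried row once it has finished visiting columns older than $a_j$. These are the rows of *level* $j$. In order of time, we call them
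$$z_{j,j},\ z_{j+1,j},\ z_{j+2,j},\ \dots$$
The first index never exceeds $k$. Level $1$ consists of distinct unit rows.

Column $a_j$ initially holds $z_{j,j}$. It is then visited by $z_{j+1,j},\dots,z_{q,j}$ for some $q\ge j$. Let $\Sigma_j$ consist of $j$ and the indices of the captured rows, and put
$$\pi_j(u)=\max\{s\in\Sigma_j:s<u\}.$$
Level $j+1$ arises as follows.

1. For $j<u\le q$, the row $z_{u,j+1}$ lies in $a_j^\perp$. It is a nonzero multiple of $z_{u,j}$ plus a multiple of $z_{\pi_j(u),j}$.
2. If $a_j$ leaves during the run, then $z_{q+1,j+1}=z_{\pi_j(q+1),j}$, and $z_{u+1,j+1}=z_{u,j}$ for $u>q$.

By induction, the rows of each level are linearly independent. Indeed, the rows in item 1 are triangular combinations lying in $a_j^\perp$, whereas $z_{\pi_j(q+1),j}\notin a_j^\perp$.

### 3.1 Integer Representatives

Let $I$ be a set of indices of level $j+1$. Split $I\cap[j+1,q+1]$ into *blocks* by cutting between consecutive elements $x<u$ whenever $\pi_j(u)>x$. For a block $C$, put
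$$C^+=C\cup\{\pi_j(\min C)\}.$$
These sets are disjoint. A block is *ordinary* if it does not contain $q+1$. Let $V_0$ consist of the indices $u-1$ with $u\in I$ and $u>q+1$, together with $C^+\setminus\{q+1\}$ for the block containing $q+1$, if there is one. Define
$$\Omega_1(I)=\bigwedge_{u\in I}z_{u,1},\qquad
\Omega_{j+1}(I)=\Omega_j(V_0)\wedge\bigwedge_{C\text{ ordinary}}\iota_{a_j}\Omega_j(C^+),\tag{1}$$
with $\Omega_j(\emptyset)=1$. This recursion uses no division.

**Lemma 1 (Representatives).** *$\Omega_j(I)$ is a nonzero multiple of $\bigwedge_{u\in I}z_{u,j}$.*

*Proof.* If $x<u$ are consecutive in a block $C$, then $\pi_j(u)$ is $x$ or $\pi_j(x)$. Hence $\pi_j(C)\subseteq C^+$.

For ordinary $C$, let $Y$ be the span of the level-$j$ rows indexed by $C^+$. It contains a row held by $a_j$, so $Y\cap a_j^\perp$ has dimension $|C|$. The $|C|$ independent rows $z_{u,j+1}$, $u\in C$, lie in this space and therefore span it. The remaining rows indexed by $I$ lie in the span of the level-$j$ rows indexed by $V_0$, and they span it by counting dimensions. Induction on $j$ and independence within a level give the claim. ∎

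Unfolding (1) from the set $\{u\}$ at level $j$ gives the *tree of* $(u,j)$. The children of a node $I$ are the sets $C^+$ for ordinary $C$, and $V_0$ if it is nonempty.

**Lemma 2 (Size of the tree).** *The tree of $(u,j)$ has at most $\theta^{u+j-2s}$ nodes at level $s$.*

*Proof sketch.* An element $v$ of a node at level $s$ receives the weight $\theta^{v+s}$, discounted if the preceding element is close to it. With suitable discounts, passing to the children does not increase the total weight. The complete proof, like those of the other sketched results, is in Appendix A.

### 3.2 The Upper Bound

**Theorem 2 (Upper bound).** *Consider any run of $k$ pivots from the slack basis, with integer entering columns of norm at most $2^\ell$, where $\ell\ge1$. All its numbers have length $O(\ell\,2^{4k/5})$, with an absolute constant.*

*Proof.* By Lemma 2, the expansion of $\Omega_j(\{u\})$ contains at most $\theta^{u+j}/(\theta^2-1)<2\theta^{k+j}$ contractions. It is therefore an integer row with $\log\|\Omega_j(\{u\})\|\le2\ell\theta^{k+j}$.

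Write $z_{u,j}=\sigma_{u,j}\Omega_j(\{u\})$. A step at $a=a_j$ combines two rows $\sigma\omega$ and $\sigma'\omega'$ into
$$\sigma\,\frac{(\omega'a)\omega-(\omega a)\omega'}{\omega'a}.$$
Comparing one nonzero coordinate shows that the new scalar is $\sigma$ times a fraction of length $O(\ell\theta^{k+j})$. The same holds for a row copied to the next level. Summing over the levels gives $\operatorname{len}\sigma_{u,j}=O(\ell\theta^{2k})$.

Every row of $W$ is a unit row or a row of some level. This bounds the entries of $W$ and $WB$, and the multipliers are quotients of such entries. ∎

An LU factorization of another starting basis is produced, after permuting rows, by $m$ pivots without captures. The theorem then applies with $k+m$ in place of $k$.

## 4 Exact Degrees for Pairwise Pivoting

Section 3 bounded the representatives (1). For a lower bound, we must show that they cannot be simplified.

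Let $M$ be a regular matrix with columns $a_1,\dots,a_m$. In an *in-order run* on $M$, pivot $t$ replaces the $t$-th slack column by $a_t$. No $a_j$ leaves, so $q=m$ and $V_0=\emptyset$ throughout. Pivot $t$ reduces row $t$ of $M$ against the current pivot rows. With partial pivoting, this is Gaussian elimination with pairwise pivoting in its row-by-row form [12, 16].

### 4.1 Paths and Cancellation

**Definition 1 (Patterns and paths).** A *pattern* is a set $\Sigma$ of *marked* cells $(u,j)$, $1\le j\le u\le m$, containing all diagonal cells. The pattern of an in-order run marks the cells with $u\in\Sigma_j$. For $u'<u$ and $s'<s$, draw an arc $(u,s)\to(u',s')$ if $(u',s')$ is the only marked cell in the rectangle
$$[u',u-1]\times[s',s-1].$$
Let $P(u,j)$ be the number of paths from $(u,j)$ to column $1$, and let $P^*=\max P(u,j)$.

Now take the entries of $M$ to be indeterminates. Every pattern defines a run, because a nonzero row depending only on $a_1,\dots,a_{j-1}$ has nonzero product with $a_j$. Formula (1) then defines polynomials. They specialize to the representatives of every numerical run with that pattern.

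**Lemma 3 (Degree).** *For $j\ge2$, the row $\Omega_j(\{u\})$ is homogeneous of degree $P(u,j)$ in $a_1$. Its expansion contains at most $mP(u,j)$ contractions.*

*Proof.* Each node of the tree has exactly one new element, its minimum. An element $v$ that is new at level $s$ persists in exactly one descendant at each level $s'<s$.

In passing to level $s'$, the element $v$ starts a block exactly when it has no predecessor or $\pi_{s'}(v)$ exceeds its predecessor. In that case $\pi_{s'}(v)$ becomes its predecessor, and otherwise the predecessor is unchanged. Thus $v$ starts a block exactly when
$$\pi_{s'}(v)>\pi_{s''}(v)\quad\text{for all } s'<s''<s,$$
that is, when $(v,s)\to(\pi_{s'}(v),s')$ is an arc. Nodes at level $s'$ therefore correspond bijectively to paths from $(u,j)$ to column $s'$.

Each node at level $s'<j$ contributes one contraction with $a_{s'}$. Every node above level $1$ has a child, so no level has more than $P(u,j)$ nodes. ∎

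**Theorem 3 (No further cancellation).** *For every pattern, level $j$ and nonempty set $I$, the coordinates of $\Omega_j(I)$ have no nonconstant common factor.*

*Proof sketch.* Modulo an irreducible polynomial, the rows of a level can become dependent in only one way: the rows in a single interval become parallel. Their common direction is not orthogonal to the next column, so contraction removes it. The factors in (1) therefore remain independent.

If only the diagonal is marked, the run is ordinary Gaussian elimination. If all cells are marked, it is Neville elimination [11], up to row scaling. Both patterns have $P^*=1$, in agreement with the determinantal formulas for these methods. Exponential growth requires a mixture of passes and captures.

### 4.2 From Degrees to Lengths

**Theorem 4 (Length on random data).** *Let $X\ge2^{2m^2}$. Choose the entries of $M$ independently, each uniformly from some interval of $X$ consecutive integers. With probability at least $1-2^{-m^2/2+O(m)}$, the matrix $M$ is regular and every in-order run on it satisfies*
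$$\operatorname{len}\frac{z_{u,j}a_{j+1}}{z_{u,j}a_j}\ \ge\ \frac{P(u,j)}{8m}\log X
\qquad\text{whenever }P(u,j)\ge8m.\tag{2}$$
*Consequently, if the columns have norm at most $2^\ell$, the longest number of the run has length between $\left(\frac{P^*}{16m}-1\right)\log X$ and $O(m^2P^*\ell)$.*

*Proof sketch.* By Theorem 3, the quotient has degree at least $P(u,j)/m$ in some entry of $a_1$. Theorem 1, applied to its graph, shows that few integers give it a short value. A union bound covers all patterns.

## 5 Separating Exact and Floating-Point Simplex

Theorem 4 reduces the lower bound to three tasks. We must find a pattern with many paths, make partial pivoting produce it, and make the simplex method pivot in order.

**Lemma 4 (Extremal pattern).** *Let $m=5r+5$ with $r\ge1$. Mark the diagonal and the cells with $u+j\equiv1\pmod5$. Then $P(m,m-4)\ge2^{4m/5}/(4m^2)$.*

*Proof.* Let $(u,s)$ be marked with $u-s\ge4$, and let $1\le d\le4$. If $s-5+d\ge1$, there is an arc to $(u-d,s-5+d)$. Indeed, its rectangle misses the diagonal, and the coordinate sums in it range from $u+s-5$, attained only at that corner, to $u+s-2$.

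These four arcs change $u-s$ by $3,1,-1,-3$. Hence every sequence in $\{\pm1,\pm3\}^{2r}$ with sum zero and nonnegative partial sums gives a path from $(m,m-4)$ to $(5,1)$.

The sum of $r$ steps is symmetric and takes $3r+1$ values. By Cauchy–Schwarz, at least $16^r/(3r+1)$ sequences of $2r$ steps have sum zero. Each has a cyclic shift with nonnegative partial sums. Therefore
$$P(m,m-4)\ge\frac{16^r}{2r(3r+1)}\ge\frac{2^{4m/5}}{4m^2}.\qquad∎$$

**Lemma 5 (Realization).** *For every pattern $\Sigma$ there is an integer matrix $M^\circ$, with entries of $m^{O(1)}$ bits, such that every real matrix within entrywise distance $1$ of $M^\circ$ is regular and has pattern $\Sigma$ under partial pivoting. In each comparison, the larger modulus is at least twice the smaller.*

*Proof sketch.* Choose the columns successively so that $z_{u,j}a_j$ equals $4^u$ on marked cells and $0$ elsewhere. Then scale the matrix.

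**Lemma 6 (Simplex path).** *Let $\Lambda$ be a lower triangular integer matrix with positive diagonal. There are integer vectors $b,c$ of polynomial encoding length such that, on*
$$\min\{c^Tx:[\,\Lambda\ \ I\,]x=b,\ x\ge0\},$$
*Bland's rule performs the in-order pivots on $\Lambda$ from the slack basis and then stops at an optimum. All visited bases are nondegenerate, and no ratio test has a tie.*

*Proof.* Take an integer $K>m\max|\Lambda_{ij}|$. Put
$$b_i=\sum_{j\le i}\Lambda_{ij}K^j,\qquad c_j=-\sum_{i\ge j}\Lambda_{ij}K^{m-i}<0\quad(j\le m),$$
and give the slacks cost zero. Consider the basis formed by columns $1,\dots,t$ of $\Lambda$ and slacks $t+1,\dots,m$. It has $x_j=K^j$ for $j\le t$, and slack $i>t$ has value $\sum_{t<j\le i}\Lambda_{ij}K^j>0$.

Its dual solution vanishes after coordinate $t$. For $t<m$, column $t+1$ therefore has reduced cost $c_{t+1}<0$, and it has the smallest nonbasic index. The next basis of this form is also feasible and nondegenerate, so slack $t+1$ is the unique leaving variable. For $t=m$, slack $i$ has reduced cost $K^{m-i}>0$. ∎

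**Theorem 5 (Sharpness and separation).** *For every sufficiently large multiple $m$ of $5$, there is an LP with $m$ rows, $2m$ columns and integer data of $m^{O(1)}$ bits with the following properties.*

1. *Bland's rule solves it from the slack basis in $m$ nondegenerate pivots. Every visited basis is triangular up to column order.*
2. *With exact Bartels–Golub updates, the final factor $U$ has an entry of length at least $2^{4m/5}$.*
3. *With $m^{O(1)}$ bits of precision and a suitable tolerance, the floating-point Bartels–Golub simplex method [4, Algorithm 1] makes the same pivots and row interchanges and returns the optimal basis.*

*Proof sketch.* Realize the pattern of Lemma 4, and perturb the matrix so that (2) holds. Adding multiples of earlier columns to later ones does not change the rows $z_{u,j}$. We can thus make the matrix lower triangular and apply Lemma 6. Rounding errors are amplified by at most $2^{m^{O(1)}}$.

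Theorems 2 and 5, with an identity block added for other values of $m$, also settle the question for pairwise pivoting.

**Corollary 1 (Pairwise pivoting).** *On regular integer matrices of order $m$ with columns of norm at most $2^\ell$, row-by-row elimination with pairwise pivoting produces reduced fractions of length $O(\ell\,2^{4m/5})$. Length $\Omega(2^{4m/5})$ occurs with $\ell=m^{O(1)}$.*

## 6 An Explicit Sparse Family

The matrices of Theorem 5 are obtained by a random choice and have long entries. The following family has a smaller exponent, but it can be checked by hand.

**Proposition 1 (Repeated squaring).** *For every $r\ge1$ there is a unit lower triangular matrix of order $7r+3$, with entries in $\{-1,0,1,2,4\}$ and at most four nonzeros per column, whose in-order run under partial pivoting produces the number $-64^{\,1-2^r}$.*

*Proof.* Let $n=3r+2$ and $M=\begin{pmatrix}I_n&0\\Z&I_{4r+1}\end{pmatrix}$. The first row of $Z$ is $(2,-1,0,\dots,0)$. For $i=0,\dots,r-1$, append four rows supported on columns $3i+1,\dots,3i+5$, where they equal
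$$(0,2,0,0,1),\quad(1,0,2,0,0),\quad(0,4,1,0,0),\quad(1,0,0,2,0).$$

We track the first $n$ entries of the rows $z_{u,j}M$. Each column $j\le n$ initially holds the $j$-th unit row. We claim that at level $3i+1$ the rows with index above $n$ are, in order:

- rows that vanish outside column $3i+2$ and have modulus below $1$ there;
- a row with entries $2,x_i$ in columns $3i+1,3i+2$ and zeros elsewhere, where $-1\le x_i<0$;
- the unchanged groups $i,\dots,r-1$.

This holds for $i=0$ with $x_0=-1$. Rows of the first kind pass and become zero at column $3i+2$. Groups after the $i$-th are unaffected by the next three columns. Table 1 shows the other five rows. It proves the claim for $i+1$, with $x_{i+1}=-x_i^2/64$. Hence $x_r=-64^{1-2^r}$. ∎

**Table 1.** One round, with $x=x_i$, on columns $3i+1,\dots,3i+5$. A star marks the output of a capture.

| Level $3i+1$ | Level $3i+2$ | Level $3i+3$ | Level $3i+4$ |
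|---|---|---|---|
| $(2,x,0,0,0)$ | $(0,-x/2,0,0,0)^\star$ | $0$ | $0$ |
| $(0,2,0,0,1)$ | $(0,2,0,0,1)$ | $(0,0,0,0,-1/2)^\star$ | $(0,0,0,0,-1/2)$ |
| $(1,0,2,0,0)$ | $(0,-x/2,2,0,0)$ | $(0,0,2,0,x/4)$ | $(0,0,0,0,-x/8)^\star$ |
| $(0,4,1,0,0)$ | $(0,4,1,0,0)$ | $(0,0,-1/2,0,1)^\star$ | $(0,0,0,0,1+x/16)$ |
| $(1,0,0,2,0)$ | $(0,-x/2,0,2,0)$ | $(0,0,x/8,2,0)$ | $(0,0,0,2,-x^2/64)$ |

By Lemma 6, this run is a simplex path. For $r=40$ it has $283$ pivots, all through bases of determinant $\pm1$, and it produces a denominator of more than $6\cdot10^{12}$ bits.

## 7 Conclusion

We showed that the worst-case bit length of exact Bartels–Golub factors grows at the rate $2^{4/5}\approx1.741$ per pivot from the slack basis. On the extremal instances, floating-point computation followed by exact certification takes polynomial time, while the rational version of the same algorithm needs exponential space. The lower bound concerns this particular update between refactorizations, and the update of [8] avoids it. Theorem 4 reduces the behavior on random matrices with long entries to the distribution of $P^*$. Determining that distribution for centered independent entries remains open.

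## Appendix A: Proofs

### A.1 Proof of Lemma 2

Define $F(g)=g\theta^{-g-1}$ for $0\le g\le4$, and $F(g)=1$ for $4\le g\le\infty$. This function is nondecreasing on the integers, because $\theta<4/3$. For every integer $d\ge1$,
$$\theta^{-d-1}+\theta^{-1}F(d-1)\le F(d).\tag{3}$$
Equality holds for $d\le4$. For $d\ge5$, the left side is at most $5/(4\theta)<1$.

For an element $v$ of a set at level $s$, let $g(v)$ count the integers strictly between $v$ and its predecessor in the set. Put $g(v)=\infty$ for the minimum. Give $v$ the weight $\theta^{v+s}F(g(v))$.

Let $I$ be a node at level $s+1$. First form $C^+$ for all its blocks, including any block containing $q+1$. An element that is not first in its block keeps its predecessor, so its weight is divided by $\theta$. If $v=\min C$, then $d=v-\pi_s(v)$ satisfies $1\le d\le g(v)$. By (3), the elements $\pi_s(v)$ and $v$ of $C^+$ have total weight
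$$\theta^{v+s+1}\left(\theta^{-d-1}+\theta^{-1}F(d-1)\right)\le\theta^{v+s+1}F(g(v)),$$
which is the weight of $v$ in $I$.

Now form $V_0$ by deleting $q+1$, if present, and inserting $v-1$ for each $v\in I$ with $v>q+1$. There are three cases, with $g(v)$ measured in $I$.

- If $g(v)\ge1$, the inserted weight is at most $\theta^{v+s-1}=\theta^{v+s+1}F(1)$. This is at most the old weight of $v$.
- If $g(v)=0$ and $v>q+2$, then $v-2\in V_0$, so the inserted weight is zero.
- If $g(v)=0$ and $v=q+2$, the inserted element replaces the deleted $q+1$ and has the same weight.

Hence the children together weigh no more than $I$. The root weighs $\theta^{u+j}$. Each node at level $s$ weighs at least $\theta^{2s}$, since its minimum is at least $s$. ∎

### A.2 Proof of Theorem 3

Let $f$ be an irreducible polynomial over $\mathbb Q$ in the entries of $M$, and let $a_{j_0}$ be the last column it involves. We show that $\Omega_j(I)\not\equiv0\pmod f$. For $j\le j_0$ this is clear, since $\Omega_j(I)$ is nonzero and involves only columns before $a_{j_0}$. We may therefore assume $j_0<m$.

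For $j\ge j_0$, let $\mathcal O_j$ be the ring of rational functions of $a_1,\dots,a_j$ with denominator not divisible by $f$. The entries of $a_{j+1}$ remain indeterminates over the field $\mathcal O_j/(f)$. Consequently:

**(G)** A row over $\mathcal O_j$ that is nonzero modulo $f$ has nonzero product with $a_{j+1}$ modulo $f$.

For $j>j_0$, we prove the theorem by induction together with the following normal form.

**(N)** There are a nonempty interval $S\subseteq[j,m]$ with minimum $s$, a nonzero $\eta\in f\mathcal O_{j-1}$, and rows $v_j,\dots,v_m$ over $\mathcal O_{j-1}$ that are independent modulo $f$, such that $z_{u,j}$ is proportional to
$$\zeta_u=\begin{cases}v_u,&u\notin S,\\ v_s+\eta y_u,&u\in S.\end{cases}$$
Here $y_s=0$, and $y_u=v_u$ for $u\in S\setminus\{s\}$.

**Level $j_0+1$.** Write $a=a_{j_0}$, $\pi=\pi_{j_0}$, $w_u=\Omega_{j_0}(\{u\})$ and $\alpha_u=w_ua$. Nonzero rational functions of the earlier columns are units of $\mathcal O_{j_0}$. Hence the $w_u$ are independent modulo $f$, and each $\Omega_{j_0}(V)$ is a unit multiple of $\bigwedge_{u\in V}w_u$.

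The $\alpha_u$ are pairwise nonproportional linear forms in $a$, so $f$ divides at most one of them. Each $C^+$ has at least two elements, so each contraction in (1) is nonzero modulo $f$. The sets $C^+$ are disjoint, so the wedge of these contractions is also nonzero.

To obtain (N), put $n_u=w_u/\alpha_u$. The row $z_{u,j_0+1}$ is proportional to $n_u-n_{\pi(u)}$, and the edges $\{\pi(u),u\}$ form a tree on $[j_0,m]$. If $f$ divides no $\alpha_u$, take these differences as the $v_u$, with any singleton $S$ and $\eta=f$.

Otherwise let $f\mid\alpha_\sigma$, and put
$$\eta=\alpha_\sigma,\qquad S=\{u>j_0:u=\sigma\text{ or }\pi(u)=\sigma\}.$$
This is a nonempty interval, and it indexes the edges at $\sigma$. For $u\in S$, let $o(u)$ be the other end of the edge. Then $z_{u,j_0+1}$ is proportional to $w_\sigma-\eta n_{o(u)}$. Set
$$v_s=w_\sigma-\eta n_{o(s)},\qquad v_u=n_{o(s)}-n_{o(u)}\quad(u\in S\setminus\{s\}),$$
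and $v_u=n_u-n_{\pi(u)}$ for $u\notin S$. Modulo $f$, we have $v_s\equiv w_\sigma$. The other $v_u$ are the edge differences of the tree obtained by merging $\sigma$ into $o(s)$, and they do not involve $w_\sigma$. Thus all the $v_u$ are independent modulo $f$.

**Nonvanishing at level $j+1$, for $j>j_0$.** Write $a=a_j$, $\pi=\pi_j$ and $[x,y]=(xa)y-(ya)x$. For a nonempty set $V$, we choose a basis of the span of the rows $z_{u,j}$, $u\in V$. Take the $v_u$ with $u\in V\setminus S$. If $V\cap S$ is nonempty with minimum $t$, also take $\zeta_t$ and the rows $y_u-y_t$ for $u\in(V\cap S)\setminus\{t\}$.

This basis is independent modulo $f$. By induction, $\Omega_j(V)$ is nonzero modulo $f$, so it is a unit multiple of the wedge of this basis. Its reduction therefore represents a subspace of the span of $v_s$ and the $v_u$, $u\in V$.

By (G), $\iota_a\Omega_j(V)$ is nonzero modulo $f$. Since $v_sa\not\equiv0$, its reduction represents a subspace of
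$$\operatorname{span}\{[v_s,v_u]:u\in V\setminus\{s\}\}.$$
The rows $[v_s,v_u]$, $u\ne s$, are independent modulo $f$. Applying this to the disjoint sets $V=C^+$ shows that (1) is nonzero modulo $f$.

**Normal form at level $j+1$.** For $u\in[j,m]$, put $x_u=y_u-y_{\pi(u)}$ if $u>j$ and both $u$ and $\pi(u)$ lie in $S$. Otherwise put $x_u=v_u$. This change of basis is unit triangular, so the $x_u$ are independent modulo $f$. Define
$$v'_u=[\zeta_{\pi(u)},x_u]\quad(u>j),\qquad S'=\{u\in S:u>j,\ \pi(u)<s\}.$$
The set $S'$ is either empty or an initial segment of $S$ on which $\pi$ is constant. The row $z_{u,j+1}$ is proportional to
$$[\zeta_{\pi(u)},\zeta_u]=
\begin{cases}
v'_u,&u\notin S\text{ or }u=s,\\
\eta v'_u,&u\in S\setminus S',\\
v'_s+\eta v'_u,&u\in S'\setminus\{s\}.
\end{cases}$$

Modulo $f$, we have $\zeta_{\pi(u)}\equiv x_p$, where $p=s$ if $\pi(u)\in S$ and $p=\pi(u)$ otherwise. In both cases $p<u$, and
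$$v'_u\equiv(x_pa)x_u-(x_ua)x_p .$$
By (G), $x_pa\not\equiv0$, so triangularity shows that the $v'_u$ are independent modulo $f$. This gives (N) with the interval $S'$, or with any singleton if $S'$ is empty. ∎

### A.3 Proof of Theorem 4

Fix a pattern and a cell with $P=P(u,j)\ge8m$. Cells on the diagonal or in column $1$ have exactly one path, so $2\le j<u$. Lemmas 2 and 3 give $P\le2^m$.

Let $\omega=\Omega_j(\{u\})$, $N=\omega a_{j+1}$ and $Q=\omega a_j$. The polynomial $Q$ is a linear form in $a_j$ whose coefficients are coprime by Theorem 3, so it is irreducible. The nonzero polynomial $N$ does not involve $a_j$, so $N$ and $Q$ are coprime.

By Lemma 3, some entry $x$ of $a_1$ has degree $D$ in $\omega$, and hence in both $N$ and $Q$, with $8\le P/m\le D\le P$. Their resultant with respect to $x$ is a nonzero polynomial of degree at most $2D(mP+1)$ in the other entries. By the Schwartz–Zippel lemma, the probability that this resultant, $Q$, or a leading principal minor vanishes is at most $2^{O(m)}/X$.

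Fix the other entries so that the resultant is nonzero, and translate $x$ to range over $[1,X]$. Then $N(x)$ and $Q(x)$ are coprime with maximum degree $D$. The curve $yQ(x)=N(x)$ is therefore irreducible, of degree $D$ or $D+1$.

If $N(x)/Q(x)$ is a reduced fraction $p/q$ of length at most $(D/8)\log X$, then $(xq:p:q)$ lies on the projective closure of this curve. Its coordinates have modulus at most $X^{1+D/8}$. By Theorem 1, the number of such $x$ is at most
$$c(D+1)^4X^{2/D+1/4}\le2^{O(m)}X^{1/2}.$$
There are at most $2^{m^2/2}$ patterns and $m^2$ cells. The total failure probability is thus at most $2^{m^2/2+O(m)}X^{-1/2}$, as required. In any run with the fixed pattern, Lemma 1 identifies the quotient in (2) with $N/Q$.

Both terms of that quotient are entries of the working matrix during pivot $u$. One of them has at least half the length of the quotient, which gives the lower bound in terms of $P^*$. That bound is trivial if $P^*<8m$. For the upper bound, repeat the proof of Theorem 2 with the bound $mP^*$ from Lemma 3 on the number of contractions, and sum over the $m$ levels. ∎

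### A.4 A Sensitivity Estimate

Consider a fixed sequence of $n$ arithmetic operations. Suppose that its exact inputs and results have modulus at most $K\ge2$, and that its divisors have modulus at least $1/K$. Operand errors of at most $e\le1/(2K)$ change the result of one operation by at most $3K^2e$.

If an error of at most $\eta$ is added to every input and every result, all errors are therefore at most $(4K^2)^n\eta$, provided that this quantity is at most $1/(2K)$. In particular, if $n$ and $\log K$ are polynomial in $m$, any accuracy $2^{-m^{O(1)}}$ is achieved with $\eta=2^{-m^{O(1)}}$.

### A.5 Proof of Lemma 5

Define a linear map $E_s$ from $(y_s,\dots,y_m)$ to $(y'_{s+1},\dots,y'_m)$ by
$$y'_u=\begin{cases}y_{\pi_s(u)}-4^{\pi_s(u)-u}y_u,&(u,s)\in\Sigma,\\ y_u,&\text{otherwise}.\end{cases}$$
Setting $y_s=0$ and solving in increasing order of $u$ gives a right inverse with integer entries of modulus at most $4^m$.

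We can therefore choose an integer column $a_j$, with entries of $O(m^2)$ bits, such that coordinate $u$ of $E_{j-1}\cdots E_1a_j$ is $4^u$ if $(u,j)\in\Sigma$ and $0$ otherwise. By induction on $j$, these coordinates are the values $z_{u,j}a_j$, partial pivoting captures exactly at the marked cells below the diagonal, and level $j$ applies the map $E_j$.

With the steps fixed, the elimination has $O(m^3)$ operations, values of modulus $2^{O(m^2)}$, and divisors of modulus at least $1$. By A.4, there is an integer $R=2^{m^{O(1)}}$ such that entrywise perturbations of size at most $1/R$ change every value by less than $1$.

The compared values are $0$ and a power $4^u\ge4$, or two distinct such powers. All comparisons therefore retain their outcomes, with a ratio of at least $2$. Each $z_{j,j}a_j$ stays nonzero, so the perturbed matrix is regular. Multiplying the matrix by $R$ gives $M^\circ$. ∎

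### A.6 Proof of Theorem 5

**Construction and item 1.** Take $M^\circ$ from Lemma 5 for the pattern of Lemma 4, and put $X=2^{m^4}$. Let $M=XM^\circ+Y$, where the entries of $Y$ are independent and uniform in $[1,X]$. Every such $M$ has the prescribed pattern. By Theorem 4, we can fix $Y$ so that, with $j=m-4$,
$$\rho=\frac{z_{m,j}a_{j+1}}{z_{m,j}a_j}\qquad\text{satisfies}\qquad\operatorname{len}\rho\ge\frac m{32}\,2^{4m/5}.$$

Let column $i$ of $T$ be the last column of the adjugate of the leading $i\times i$ block of $M$, padded with zeros. Then $T$ is a nonsingular upper triangular integer matrix, and $\Lambda=MT$ is lower triangular. Change the signs of columns of $T$ so that $\Lambda$ has positive diagonal. All entries have $m^{O(1)}$ bits. Lemma 6 supplies the LP and proves item 1.

**Item 2.** Rows of level $i$ annihilate $a_1,\dots,a_{i-1}$. Hence $z_{u,i}\Lambda_{:,i}=T_{ii}\,z_{u,i}a_i$. By induction, the runs on $M$ and $\Lambda$ have the same comparisons, multipliers and rows.

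The cell $(m,j)$ is marked, so $z_{m,j}$ is row $j$ of the final $W$. In the run on $\Lambda$,
$$\frac{U_{j,j+1}}{U_{jj}}=\frac{T_{j,j+1}+T_{j+1,j+1}\,\rho}{T_{jj}} .$$
This fraction has length at least $\operatorname{len}\rho-m^{O(1)}$, which exceeds $2\cdot2^{4m/5}$ for large $m$. One of the two entries therefore has length at least $2^{4m/5}$.

**Item 3.** The floating-point algorithm compares reduced costs with $-\tau$ and entries of the entering direction with $\tau$, where $\tau$ is its tolerance. It then selects the smallest ratio and updates the factors by partial pivoting. Fix its branches to be those of the exact run. This leaves $m^{O(1)}$ arithmetic operations.

There are at most $m^2$ eliminations, each with a multiplier of modulus at most $1$. All partial products of the elementary factors, and their inverses, thus have norm at most $2^{m^2}$. Cramer's rule and the identity $U^{-1}=B^{-1}W^{-1}$ show that all exact values have modulus at most $2^{m^{O(1)}}$, and that all diagonal entries of the factors $U$ have modulus at least $2^{-m^{O(1)}}$. Each divisor is such a diagonal entry or a positive entry of an entering direction. Hence A.4 applies.

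By Cramer's rule, there is $\mu=2^{-m^{O(1)}}$ that bounds from below the moduli of all nonzero reduced costs, direction entries and differences of ratios on the path. In each interchange comparison, the larger value becomes a diagonal entry of $U$, and its modulus is at least twice that of the other. After decreasing $\mu$, these comparisons also have margin at least $\mu$.

Take $\tau=\mu/2$. By A.4, a unit roundoff $2^{-m^{O(1)}}<\tau$ keeps every error below $\mu/4$. Since no ratio test has a tie, every floating-point test selects the branch of the exact run. ∎
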